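# Elasticity Thresholds for Uniqueness and Coherent Orientation in Cournot Gas Market Models

Claude

*Autonomous unpublished manuscript*

The convergence theorem for sample-path solution of variational inequalities assumes coherent orientation. Its original application was a gas market with constant-elasticity demand, for which neither that condition nor uniqueness of equilibrium was established. We study such markets with any number of producers, positive domestic production, bounded capacities, and convex nondecreasing costs. The equilibrium is unique if every elasticity has absolute value at least $e_*=0.5513\ldots$, the positive root of $2e^3+4e^2-e-1$. No smaller bound suffices, even for single-plant producers. When all markets have the same elasticity and costs are of network-flow type, we give an exact scalar test for uniqueness in every model. The set it defines is disconnected: the absolute values $0.4$ and $0.3$ pass, while $1/2$, $1/3$, $1/4$ and all values up to $1/5$ fail. For single-plant producers with the original production cost function, the same conditions govern coherent orientation.

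Key words: Variational inequality, sample-path optimization, Cournot equilibrium, isoelastic demand, coherent orientation

## 1 Introduction

In this paper we ask which price elasticities make the gas market model of Gürkan, Özge and Robinson [4] well posed. Those authors proved that sample-path approximations of a variational inequality have solutions near a given solution, provided that the derivative there is coherently oriented. They illustrated the method on a Nash–Cournot model adapted from Haurie *et al.* [9], in which each price is a constant multiple of $Q^{1/e}$, where $Q$ is supply and $e<0$ is the elasticity. Several of their markets are inelastic, with $|e|$ as low as $0.61$. They warned that the first-order conditions might not be sufficient, and they did not check coherent orientation. Their results also leave open the possibility of a second equilibrium.

We assume positive domestic production, bounded capacities, and convex nondecreasing costs. Under these assumptions our contributions are the following:

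- We show that the first-order conditions are sufficient for every elasticity.
- We show that $|e|\ge e_*=0.5513\ldots$ in every market guarantees uniqueness. One market below this bound can destroy both uniqueness and coherent orientation, even if all other markets have $|e|=1$ and each producer has one plant with the cost function of [4].
- For network-flow costs and a common elasticity, we characterize the elasticities that guarantee uniqueness. They form a set with at least four components, so that making demand less elastic can restore the guarantee.
- We prove that equilibrium prices and deliveries are unique in the model of [4], for every simulation run.

Uniqueness in a single Cournot market is a classical subject [10,16]. For several markets linked through costs, one line of work assumes concave inverse demand. It includes Bimpikis *et al.* [3], the recent complexity classification of Hajiaghayi and Mahdavi [5], and, in the language of congestion games, [8,12]. Constant-elasticity inverse demand is strictly convex, so those results do not apply.

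A second line, going back to Rosen [15], uses monotonicity of the marginal profit map; see Abolhassani *et al.* [1]. The sharpest result there is due to Harks [7]. He characterizes the classes of congestion costs, closed under positive affine transformations, that give uniqueness for all convex strategy sets. For our demand law his conditions require $|e|\ge1$, and for $|e|<1$ the map is indeed not monotone on the orthant. As far as we know, $|e|\ge1$ is the best previous general condition for this demand law.

We pass that bound by using the fact that no producer sells at negative marginal revenue. This limits each market share to $|e|$, a restriction that is lost if constants may be added to prices. The resulting problem is one of packing shares of size at most $|e|$ into a market of size one, and the integer part of $1/|e|$ enters the answer.

The tools are borrowed. Testing an operator against powers of its increments is the classical notion of $\ell^p$ accretivity [2]. Our argument for flow costs is the exchange property familiar from [11], and we solve individual markets by the aggregation device of [16]. The symmetrization in Theorem 8(c) follows Harks [7]. Links formed by a large and a small seller also appear, for a different purpose, in [5].

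Section 2 describes the model. Section 3 proves the uniqueness theorems and their converses. Section 4 evaluates the test and treats the European gas market, and Section 5 lists some limitations.

## 2 Background and Formulation

There are $m$ producers and $M$ markets; a market in two different periods counts as two markets. Producer $i$ chooses deliveries $q_i=(q_{ij})\in\mathbb R^M_+$. Supply and price in market $j$ are

$$Q_j=D_j+\sum_i q_{ij},\qquad P_j=a_jQ_j^{-\gamma_j},$$

where $a_j>0$, the domestic production $D_j$ is positive, and $\gamma_j=1/|e_j|$. We call $\gamma_j$ the *exponent* of the market.

The profit of producer $i$ is $\sum_jP_jq_{ij}-C_i(q_i)$. Throughout, $C_i$ is lower semicontinuous, convex, and nondecreasing on $\mathbb R^M_+$. Its effective domain is a bounded subset of $\mathbb R^M_+$ containing the origin. A *model* is a collection of such data, and an *equilibrium* is a pure Nash equilibrium in the deliveries.

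**Definition 1** *A* flow cost *is the minimum cost of sending the amounts $q_{ij}\ge0$ from a source to the market nodes of a finite directed graph. Each arc has a lower semicontinuous, convex, nondecreasing cost on $\mathbb R_+$, finite at zero and with bounded domain. A* plant cost *has the form*

$$C_i(q_i)=G_i\Big(\sum_jq_{ij}\Big)+\sum_jc_{ij}q_{ij},\qquad G_i(x)=\alpha_ix-\beta_i\ln(X_i-x),$$

*with $\alpha_i,c_{ij}\ge0$ and $\beta_i,X_i>0$.*

The function $G_i$ is the production cost used in [4]. Plant costs are flow costs, and flow costs also allow several plants, pipelines, and lossless storage.

Write $s_{ij}=q_{ij}/Q_j$ for the market shares. The marginal revenues are $R_{ij}(q)=P_j(1-\gamma_js_{ij})$, and the first-order conditions are

$$R_i(q)\in\partial C_i(q_i),\qquad i=1,\dots,m.\tag{1}$$

With plant costs, (1) is the variational inequality defined by the nonnegative orthant and the smooth function $f_{ij}=G_i'+c_{ij}-R_{ij}$. The critical cone at a solution is then a product of lines, half-lines, and copies of $\{0\}$. The normal map induced by $\mathrm df$ on this cone is piecewise linear, and the determinants of its pieces are principal minors of $\mathrm df$. *Coherent orientation* means that these determinants have the same nonzero sign [4,13]. It therefore holds if all principal minors are positive. It fails if the cone is a coordinate subspace and the corresponding principal submatrix is singular.

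In a sample-path problem the coefficients $a_j$ are replaced by positive estimates $a_j^n$ from a run of length $n$. This is the form taken by the oil price uncertainty in [4]. Theorem 5 of [4] applies when a smooth $f$ is coherently oriented at a solution and continuous functions $f_n$ converge continuously to $f$. It says that for large $n$ the problem defined by $f_n$ has a solution within a constant multiple of $\sup\|f_n-f\|$ of the given one, the supremum being taken over a fixed compact set.

Now consider one market and drop the index $j$. Differentiation gives

$$-\mathrm dR=\frac{\gamma P}{Q}J,\qquad J=I+u\mathbf 1^{T},\qquad u_i=1-(1+\gamma)s_i.\tag{2}$$

Call a share vector $s$, of any length, *admissible* if $0\le s_i\le1/\gamma$ and $\sum s_i<1$. Call it *interior* if all these inequalities are strict. For admissible $s$,

$$\det J=\Big(1-\sum_is_i\Big)+\sum_i(1-\gamma s_i)>0.\tag{3}$$

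Each principal submatrix of $J$ has the same form, with a subvector of $s$.

Finally, for real $r$ let $\phi_r(t)=|t|^r\operatorname{sgn}t$, with $\phi_r(0)=0$. Write $\gamma=k+\theta$ with $k=\lfloor\gamma\rfloor$. For $r>0$ define

$$g_r(u)=\max_{t\in\mathbb R}\,(1-\phi_r(t))(t-u),\qquad \Psi(\gamma,r)=k\,g_r(-1/\gamma)+g_r(k/\gamma-\theta).\tag{4}$$

The function $g_r$ is convex. It vanishes at $u=1$ and is positive for $u<1$, so it decreases on $(-\infty,1]$. The two terms of $\Psi$ correspond to $k$ producers with the largest admissible share and one producer with the rest of the market.

## 3 Uniqueness and Coherent Orientation

The main results are Theorems 8 and 9. We begin with the first-order conditions, then give a sufficient condition for uniqueness and a way of constructing counterexamples.

**Lemma 2** *In every model, (1) has a solution, and its solutions are exactly the equilibria. At an equilibrium the share vector of every market is admissible.*

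**PROOF.** Let $C=\sum_iC_i$. The continuous map $q\mapsto(I+\partial C)^{-1}(q+R(q))$ sends the closure of $\operatorname{dom}C$ into itself. By Brouwer's theorem it has a fixed point, which solves (1). Every equilibrium solves (1), because revenues are differentiable and costs are convex.

Let $q$ solve (1). If $q_{ij}>0$, then reducing $q_{ij}$ does not increase $C_i$, so $R_{ij}\ge0$. If $q_{ij}=0$, then $R_{ij}=P_j>0$. Hence the shares are admissible.

A producer's revenue in one market has the form $ax(x+Y)^{-\gamma}$ with $Y>0$. Its first derivative has the sign of $Y+(1-\gamma)x$, and its second derivative has the sign of $-[2Y+(1-\gamma)x]$. Thus it is concave on the interval where it increases, and it decreases thereafter. Any tangent with nonnegative slope therefore lies above the graph on all of $[0,\infty)$. Adding these tangent inequalities to the subgradient inequality in (1) shows that $q_i$ is a best response. □

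**Lemma 3** *For a share vector $s$ and a vector $v$, put $\mu=Jv$ and $S_r=\sum_i\phi_r(\mu_i)v_i$.*

*(a) If $r>0$ and $\Psi(\gamma,r)\le1$, then $S_r>0$ for every admissible $s$ and every $v\ne0$.*

*(b) Suppose that $r>0$ and $\Psi(\gamma,r)>1$, or that $r\le0$ and $\gamma\ge1$. Then $S_r<0$ for some interior $s$ and some $v$ with all $\mu_i\ne0$.*

**PROOF.** If $\sum v_i=0$, then $\mu=v$ and (a) is clear. Otherwise, by homogeneity, we may take $\sum v_i=1$. Then $v_i=\mu_i-u_i$, and

$$S_r=1-\sum_i(1-\phi_r(\mu_i))(\mu_i-u_i).\tag{5}$$

For $r>0$ this is at least $1-\sum g_r(u_i)$. As a function of $s_i$, the term $g_r(u_i)$ is convex, increasing, and zero at zero. Subject to $0\le s_i\le1/\gamma$ and $\sum s_i\le1$, the sum is therefore largest when $k$ shares equal $1/\gamma$ and one equals $\theta/\gamma$. Its value there is $\Psi(\gamma,r)$. An admissible vector can be extended by a further positive share, so for such a vector $\sum g_r(u_i)<\Psi(\gamma,r)$. This proves (a).

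For (b), we first choose interior shares and nonzero numbers $\mu_i$ for which the sum in (5) exceeds 1. If $r>0$, take shares slightly below the nonzero maximizing shares, and take $\mu_i$ near the maximizers in (4). If $r\le0$, take $k$ shares slightly below $1/\gamma$ and take each $\mu_i$ slightly negative. The sum is then at least $2\sum(\mu_i-u_i)$, which is close to $2k/\gamma>1$.

Put $v_i=\mu_i-u_i$ and $d=1-\sum v_i$. Add $N$ producers, each with share $N^{-2}$ and with $v_i=d/N$. The components of $v$ now sum to 1. The new $\mu_i$ tend to 1 as $N\to\infty$, so their total contribution to the sum in (5) tends to zero. Hence $S_r<0$ for large $N$. □

**Lemma 4** *Let $C$ be a flow cost, $\mu\in\partial C(x)$, and $\mu'\in\partial C(x')$. Then for every $r>0$,*

$$\sum_j\phi_r(\mu_j-\mu_j')(x_j-x_j')\ge0.$$

**PROOF.** Let $y$ and $y'$ be optimal flows for $x$ and $x'$. Decompose $y-y'$ conformally into cycles and paths [14]. Each path leads from a node where $y-y'$ has negative net inflow to one where it has positive net inflow. These nodes are markets or the source. Put $\delta_j=\mu_j-\mu_j'$ at the markets and $\delta=0$ at the source.

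Consider one path, of size $\epsilon$, from $l$ to $j$. Subtract it from $y$ and add it to $y'$. The new arc flows lie between the old ones and have the same sum, so by convexity their total cost is at most $C(x)+C(x')$. The new deliveries lie between $x$ and $x'$. The two subgradient inequalities now give $\delta_j\ge\delta_l$.

The expression in the statement is the sum of $\epsilon[\phi_r(\delta_j)-\phi_r(\delta_l)]$ over the paths, and each of these terms is nonnegative. □

**Proposition 5** *Suppose that for some $r>0$ we have $\Psi(\gamma_j,r)\le1$ for all $j$. With flow costs, the equilibrium is unique. With plant costs, all principal minors of $\mathrm df$ at the equilibrium are positive.*

**PROOF.** We first show that if $x\ne x'$ are delivery vectors for one market, both with admissible shares, then

$$\sum_i\phi_r\big(R_i(x)-R_i(x')\big)(x_i-x_i')<0.\tag{6}$$

For $t\in[0,1]$ let $\mu(t)=(1-t)R(x')+tR(x)\ge0$, and consider the following equation in $Q$:

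$$\frac DQ+\frac1\gamma\sum_i\Big(1-\frac{\mu_i(t)Q^\gamma}{a}\Big)_+=1.\tag{7}$$

The left side decreases strictly from $+\infty$ to $z(t)/\gamma$, where $z(t)$ is the number of zero components of $\mu(t)$. At $t=0$ and $t=1$ the supplies belonging to $x'$ and $x$ solve (7), so $z(0)$ and $z(1)$ are less than $\gamma$. For other $t$ we have $z(t)\le z(0)$. Thus (7) has a unique root $Q(t)$, which is continuous in $t$. It is Lipschitzian, because the slope of $D/Q$ is bounded away from zero on its range.

Put $x_i(t)=\gamma^{-1}Q(t)(1-\mu_i(t)Q(t)^\gamma/a)_+$. This is a Lipschitzian path from $x'$ to $x$ with admissible shares, and $R_i(x(t))=\mu_i(t)$ whenever $x_i(t)>0$. For almost every $t$ the derivative $\dot x$ exists and vanishes outside the support $A$ of $x(t)$. By (2), $\dot\mu_A=-(\gamma P/Q)J_A\dot x_A$. Lemma 3(a) gives $\sum\phi_r(\dot\mu_i)\dot x_i\le0$, strictly unless $\dot x=0$. Since $\dot\mu$ is constant, integration proves (6).

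If there were two equilibria, summing (6) over the markets in which they differ would give a negative number. By (1) and Lemma 4, the same sum taken producer by producer is nonnegative. This proves uniqueness.

With plant costs, $\mathrm df$ is the sum of two block diagonal matrices. One has a block $(\gamma_jP_j/Q_j)J_j$ for each market. The other has a block $h_i\mathbf 1\mathbf 1^T$ for each producer, where $h_i=G_i''$. Allow the $h_i$ to be any nonnegative numbers, and suppose that a principal submatrix annihilates $v\ne0$. Extend $v$ by zeros and put $\lambda_i=-h_i\sum_jv_{ij}$.

On the retained indices, $(\gamma_jP_j/Q_j)(J_jv_{\cdot j})_i=\lambda_i$. Lemma 3(a) then gives $\sum_{i,j}\phi_r(\lambda_i)v_{ij}>0$, whereas the definition of $\lambda$ makes this sum nonpositive. Hence no principal minor vanishes for $h\ge0$. By (3) the minors are positive at $h=0$, so they are positive for all $h\ge0$. □

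Our counterexamples with plant costs come from linear data of the following kind.

**Definition 6** *A* pattern *consists of finitely many producers, each with a* level *$\lambda_i\ne0$, and finitely many markets. Market $j$ has an exponent, a set $A_j$ of participants with an interior share vector, and a weight $w_j>0$. Put $v_{\cdot j}=w_jJ_j^{-1}\lambda_{A_j}$, with $v_{ij}=0$ for $i\notin A_j$. The pattern is* reversing *if $\lambda_i\sum_jv_{ij}<0$ for every $i$.*

**Lemma 7** *Given a reversing pattern, there are two models with plant costs and with the producers, markets, and exponents of the pattern. The first has two equilibria with different prices. The second has an equilibrium at which coherent orientation fails.*

**PROOF.** Choose $P_j$ so large that $P_j(1-\gamma_js_{ij})\ge1$ for $i\in A_j$. Put

$$Q_j=\gamma_jP_jw_j,\qquad a_j=P_jQ_j^{\gamma_j},\qquad D_j=Q_j\Big(1-\sum_{i\in A_j}s_{ij}\Big).$$

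For $i\in A_j$ put $q_{ij}=s_{ij}Q_j$ and $c_{ij}=R_{ij}(q)-1$. For the other pairs put $q_{ij}=0$ and $c_{ij}=a_jD_j^{-\gamma_j}$, an upper bound for the price.

By (2), (3), and the implicit function theorem, there is a smooth curve $q(t)$ through $q$, with the same support, such that

$$R_{ij}(q(t))=c_{ij}+1+t\lambda_i\quad(i\in A_j),\qquad \dot q(0)=-v.$$

Let $x_i(t)=\sum_jq_{ij}(t)$. For small $t$, Lemma 2 shows that $q(t)$ is an equilibrium provided that $G_i'(x_i(t))=1+t\lambda_i$ for all $i$. The pattern is reversing, so $\lambda_i\dot x_i(0)>0$.

Fix a small $t>0$. Of the two outputs $x_i(0)$ and $x_i(t)$, the larger has the larger prescribed value of $G_i'$. For each $X_i$ exceeding both outputs, these two values determine $\alpha_i$ and $\beta_i>0$ in $G_i'(x)=\alpha_i+\beta_i/(X_i-x)$. As $X_i$ decreases to the larger output, $\alpha_i$ tends to the smaller prescribed value, which is positive. We thus obtain plant costs for which both $q(0)$ and $q(t)$ are equilibria.

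Their prices differ for small $t$ unless $\sum_iv_{ij}=0$ for every $j$. In that case (2) would give $v_{ij}=w_j\lambda_i$ for $i\in A_j$, and the pattern would not be reversing.

For the second model put $h_i=\lambda_i/\dot x_i(0)>0$, and take $\alpha_i=1/2$, $\beta_i=1/(4h_i)$, and $X_i=x_i(0)+1/(2h_i)$. Then $G_i'=1$ and $G_i''=h_i$ at $x_i(0)$, so $q$ is an equilibrium. Since $f_{ij}(q)>0$ for $i\notin A_j$, the critical cone is the coordinate subspace of the participating pairs. The corresponding principal submatrix of $\mathrm df$ annihilates $v\ne0$. □

We can now give the sharp lower bound on elasticities. Let $\gamma_*=1/e_*=1.8136\ldots$ be the positive root of $\gamma^3+\gamma^2-4\gamma-2$.

**Theorem 8** *(a) If $\gamma_j\le\gamma_*$ for all $j$, the model has exactly one equilibrium $q(a)$. There is a constant $\Lambda$, depending on the model, such that*

$$\|q(a')-q(a)\|\le\Lambda\,\frac{\|a'-a\|}{\min_ja_j'}\tag{8}$$

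*for all positive $a'$. With plant costs, coherent orientation holds at $q(a)$.*

*(b) For each $\gamma>\gamma_*$ there is a model with plant costs, having exponent $\gamma$ in one market and exponent 1 in all others, that has two equilibria with different prices. There is also such a model with an equilibrium at which coherent orientation fails.*

*(c) For each $\gamma>\gamma_*$ there is a model with polyhedral costs and all exponents equal to $\gamma$ that has at least three equilibria.*

**PROOF.** Since $g_1(u)=(1-u)^2/4$, we have

$$\Psi(\gamma,1)=\frac{(1+\gamma)^2(k+\theta^2)}{4\gamma^2}.$$

For $\gamma<1$ this equals $(1+\gamma)^2/4<1$. For $1\le\gamma<2$,

$$\Psi(\gamma,1)-1=\frac{(\gamma-1)(\gamma^3+\gamma^2-4\gamma-2)}{4\gamma^2}.$$

For $2\le\gamma\le9/4$, the bound $k+\theta^2\ge2$ gives $\Psi(\gamma,1)>1$. For $\gamma\ge9/4$, the bound $k+\theta^2\ge\gamma-1/4$ gives the same conclusion. Therefore $\Psi(\gamma,1)\le1$ exactly when $\gamma\le\gamma_*$.

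(a) The inequalities $0\le\gamma_jq_{ij}\le Q_j$ are linear in $q$. Intersect the set they define with a box containing the domains of the costs. The result is a compact convex set $Z$ that contains all equilibria, for all $a$. By Lemma 3(a) and compactness, the matrices $J_j$ are uniformly positive definite on $Z$.

Let $q$ and $q'$ be equilibria for $a$ and $a'$, and let $R'$ be the marginal revenue map for $a'$. Integrate (2) along the segment from $q$ to $q'$, and then use (1) and the monotonicity of $\partial C$. For some $\delta>0$ independent of $a'$, we get

$$\delta\min_ja'_j\,\|q'-q\|^2\le\langle R'(q)-R'(q'),q'-q\rangle\le\langle R'(q)-R(q),q'-q\rangle.$$

As $R(q)$ is linear in $a$, this proves uniqueness and (8). Proposition 5 gives coherent orientation.

(b) Lemma 3(b) supplies an interior $s$ and vectors $v$ and $\mu=Jv$ with $\sum\mu_iv_i<0$. After a small perturbation, all $\mu_i$ and $v_i$ are nonzero. Begin a pattern with this market, with weight 1 and levels $\mu_i$.

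Choose $\eta>0$ so small that the numbers $z_i=v_i+\eta\mu_i$ are nonzero and $\sum\mu_iz_i<0$. Let $\Pi_+$ and $\Pi_-$ be the sums of $\mu_iz_i$ over the indices with $z_i>0$ and $z_i<0$ respectively. Replacing $v$ by $-v$ if necessary, assume that $\Pi_-<0$. Choose $\tau$ with

$$\max\{0,\Pi_+\}<\tau<-\Pi_-.$$

In a duopoly with exponent 1, as the shares tend to $(1,0)$,

$$J^{-1}\to\begin{pmatrix}2&1\\-1&0\end{pmatrix}.$$

We compute first with this limit. Add producers $B_+$ and $B_-$, with levels $\epsilon^2$ and $-\epsilon$. For each original producer $i$, add a duopoly in which $i$ is the small seller and $B=B_{\operatorname{sgn}z_i}$ is the large one. Give it the positive weight $z_i/\lambda_B$. It contributes $-\mu_iz_i$ to the sum $\lambda_i\sum_jv_{ij}$, and $\mu_iz_i+2\lambda_Bz_i$ to the corresponding sum for $B$.

Add one more duopoly, with $B_+$ large, $B_-$ small, and weight $\tau/\epsilon^3$. It contributes $-\tau+2\tau\epsilon$ for $B_+$ and $\tau$ for $B_-$. The totals for $i$, $B_+$, and $B_-$ are now

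$$-\eta\mu_i^2,\qquad \Pi_+-\tau+O(\epsilon),\qquad \Pi_-+\tau+O(\epsilon).$$

All are negative for small $\epsilon>0$. Fix such an $\epsilon$, move the duopoly shares slightly into the interior, and apply Lemma 7.

(c) Take $s$ and $v$ as in (b), of length $m$. Use $m$ identical markets with $a=1$ and $D=1-\sum s_l$, and read subscripts modulo $m$. With $R$ denoting marginal revenue in one such market, let $H(t)=\sum_lv_lR_l(s+tv)$. By (2), $H'(0)=-\gamma v^TJv>0$.

Choose $\epsilon>0$ so that $s+tv$ has interior shares for $|t|\le\epsilon$, and $H(-\epsilon)<H(0)<H(\epsilon)$. Define

$$C_i(x)=\min\{H(0)t':\ |t'|\le\epsilon,\ \ 0\le x_j\le s_{i+j}+t'v_{i+j}\text{ for all }j\}.$$

At the profile $q_{ij}=s_{i+j}+tv_{i+j}$, all marginal revenues are positive. Maximizing $\langle R_i(q),x\rangle-C_i(x)$ therefore reduces to maximizing $t'[H(t)-H(0)]$ over $|t'|\le\epsilon$. For $t=-\epsilon,0,\epsilon$, the choice $t'=t$ is optimal. These three profiles satisfy (1), so they are equilibria. □

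Part (c) shows that for arbitrary convex costs nothing is gained by making all the elasticities equal. For flow costs the situation is different.

**Theorem 9** *Fix $\gamma>0$, and consider models in which every market has exponent $\gamma$. The following are equivalent:*

*(a) Every such model with flow costs has exactly one equilibrium.*

*(b) Every such model with plant costs has exactly one equilibrium.*

*(c) In every such model with plant costs, coherent orientation holds at every equilibrium.*

*(d) $\Psi(\gamma,r)\le1$ for some $r>0$.*

**PROOF.** Proposition 5 shows that (d) implies (a) and (c), and (a) implies (b). Suppose that (d) fails; then $\gamma>1$. By Lemma 7 it suffices to construct a reversing pattern with all exponents equal to $\gamma$.

Call $(s,\mu)$ a *trial* if $s$ is interior and the $|\mu_i|$ are distinct and nonzero. With $v=J^{-1}\mu$, put

$$E(r)=\frac{\sum_i\mu_iv_i|\mu_i|^{r-1}}{\sum_i|\mu_i|^{r-1}}.$$

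This extends to a function jointly continuous in $\mu$ and $r\in[-\infty,\infty]$. Its value at $+\infty$ is the product $\mu_iv_i$ for the largest $|\mu_i|$, and its value at $-\infty$ is that for the smallest.

For every $r\in[-\infty,\infty]$, some trial has $E(r)<0$. For finite $r$ this follows from Lemma 3(b) and a small perturbation. For $r=\pm\infty$, take two producers with $1/(1+\gamma)<s_1<1/\gamma$, so that $-1<u_1<0$, and with $s_2$ so small that $u_2>1+u_1$. If $v_1+v_2=1$, then $\mu=v+u$. For small $\eta>0$, the choice $v_2=-\eta$ gives $E(+\infty)<0$, and the choice $v_1=-u_1-\eta$ gives $E(-\infty)<0$.

By compactness there are finitely many trials $(s^\kappa,\mu^\kappa)$ with $\min_\kappa E_\kappa(r)<0$ for all $r$. This property survives small changes in the $\mu^\kappa$, and also positive rescaling of each. We may therefore assume that

$$|\mu_i^\kappa|=b^{\,p_{\kappa i}}$$

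for a single $b>1$ and integers $p_{\kappa i}$ with $\min_ip_{\kappa i}=0$. Let $d_\kappa=\max_ip_{\kappa i}$ and $d=\max_\kappa d_\kappa$. Define forms of degree $d$ by

$$F_\kappa(x,y)=(x+y)^{d-d_\kappa}\sum_i\mu_i^\kappa v_i^\kappa\,x^{p_{\kappa i}}y^{d_\kappa-p_{\kappa i}}.$$

On the segment $x,y\ge0$, $x+y=1$, the sign of $F_\kappa$ is that of $E_\kappa(r)$, where $b^{r-1}=x/y$. Hence $\sum_\kappa(-F_\kappa)_+F_\kappa<0$ on the whole segment. Replace the weights $(-F_\kappa)_+$ by their Bernstein polynomials of one sufficiently high degree. These are forms with nonnegative coefficients, and the sum remains negative.

Pólya's theorem [6, Th. 56] states that a form positive on this segment has all its coefficients positive after multiplication by a high enough power of $x+y$. Apply it to the negative of our sum, and set $y=1$. We obtain an integer $L$ and numbers $W_{\kappa h}\ge0$, for $0\le h\le L-d_\kappa$, such that

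$$\sum_{\kappa,h,i}W_{\kappa h}\,\mu_i^\kappa v_i^\kappa\,x^{h+p_{\kappa i}}\tag{9}$$

has a negative coefficient of $x^l$ for each $l=0,\dots,L$.

Take one producer for each level $\pm b^l$, $0\le l\le L$. For each $W_{\kappa h}>0$ and each choice of sign, create a market with shares $s^\kappa$ and weight $W_{\kappa h}b^{-2h}$. Give its $i$th place to the producer with level $\pm b^h\mu_i^\kappa$; these producers are distinct. That place contributes $W_{\kappa h}\mu_i^\kappa v_i^\kappa$ to the producer's sum in Definition 6. The total for the producer with level $b^l$, and for the one with level $-b^l$, is thus the coefficient of $x^l$ in (9). The pattern is reversing. □

**Corollary 10** *Suppose that all $\gamma_j\le\gamma_*$, or that the model has plant costs and a common exponent satisfying Theorem 9(d). Let the positive estimates $a^n$ converge almost surely to $a$. Then every sample-path problem has exactly one solution $q^n$, and almost surely $\|q^n-q(a)\|=O(\|a^n-a\|)$.*

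**PROOF.** Each sample-path problem is a model of the same class, so its solution is unique. The estimate is (8) in the first case. In the second it follows from Theorem 9(c) and Theorem 5 of [4]. □

The uniqueness assertion of Theorem 8(a), the bound (8), and the equivalence of (1) with equilibrium also hold if $D_j=0$ in some markets with $\gamma_j<1$. We need only assume that some producer can supply each such market at finite cost.

To see this, note that revenue in such a market is concave in the producer's own delivery, and extends continuously to $Q_j=0$, jointly in $q$ and $D_j$. Thus a limit point of equilibria as $D_j\downarrow0$ is an equilibrium. Every equilibrium has $Q_j>0$, since a sale of size $t$ in an empty market earns an amount of order $t^{1-\gamma_j}$ at a loss $O(t)$ elsewhere. Finally, completing the square in (2) gives

$$v^TJv\ge\big[1-(1+\gamma_j)^2/4\big]\|v\|^2\qquad\text{whenever } s\ge0,\ \textstyle\sum s_i\le1.$$

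The proofs now go through as before.

## 4 Numerical Examples

We first locate the set $U$ of exponents satisfying Theorem 9(d), and then return to the model of [4].

**Theorem 11** *The set $U$ is closed in $(0,\infty)$, and*

$$(0,1.9]\cup[2.25,2.9]\cup[3.3,3.8]\cup[4.4,4.5]\ \subset\ U\ \subset\ (0,5)\setminus\{2,3,4\}.$$

**PROOF.** A reversing pattern remains reversing when its exponents change slightly, so the complement of $U$ is open. The choice $r=1$ gives $(0,\gamma_*]\subset U$.

For the other inclusions on the left, take $r=1/2$. Substituting $t=\pm x^2$ in (4) and maximizing the two cubics shows that $g_{1/2}(u)$ is the larger of

$$\tfrac2{27}\big[(1+3u)^{3/2}+1-9u\big]\quad(u\ge-\tfrac13),\qquad \tfrac2{27}\big[(1-3u)^{3/2}-1-9u\big]\quad(u\le0),$$

each being used only on the indicated range. This gives the upper bounds in Table 1.

Table 1
Upper bounds for the terms of $\Psi(\gamma,1/2)$

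| $\gamma$ | $g_{1/2}(-1/\gamma)$ | $g_{1/2}(k/\gamma-\theta)$ | $\Psi(\gamma,1/2)$ |
|---|---|---|---|
| 1.5 | 0.7553 | 0.0991 | 0.8544 |
| 1.9 | 0.5836 | 0.4039 | 0.9875 |
| 2.25 | 0.4863 | 0.0172 | 0.9898 |
| 2.9 | 0.3708 | 0.2310 | 0.9726 |
| 3.3 | 0.3234 | 0.0202 | 0.9904 |
| 3.8 | 0.2787 | 0.1517 | 0.9878 |
| 4.4 | 0.2391 | 0.0323 | 0.9887 |
| 4.5 | 0.2365 | 0.0511 | 0.9971 |

Put $\sigma=1/\gamma$. For fixed $k$, the two arguments of $g_r$ in (4) are $-\sigma$ and $k\sigma+k-1/\sigma$. Both are concave in $\sigma$ and at most 1. Since $g_r$ is convex and decreasing there, $\Psi$ is convex in $\sigma$. It is therefore less than 1 between each pair of tabulated points having the same $k$.

Next let $\gamma=k\ge2$ be an integer, so that $\Psi=k\,g_r(-1/k)$. If $r<1$, then $(1+t^r)(1/k-t)>1/k$ for small $t>0$. If $r\ge1$, then

$$(1-t^r)(t+1/k)\ge(1-t)(t+1/k)>1/k$$

for small $t>0$. In both cases $\Psi>1$.

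Finally let $\gamma\ge5$, so that $\sigma\le1/5$ and $k\sigma=1-\theta\sigma$. Put $\bar r=\min\{r,7/16\}$. In the second term of $\Psi$, take $t=1-\theta(1+\sigma)/2$ and use $1-t^r\ge\bar r(1-t)$. This gives

$$g_r(k\sigma-\theta)\ge\bar r\,\theta^2(1+\sigma)^2/4\ge1.8\,\bar r\,\theta^2\sigma.$$

If $r\ge7/16$, take $t=1/4$ in the first term. Since $1-4^{-7/16}>0.454$,

$$\Psi\ge0.454(2.25-\theta\sigma)+0.7875\,\theta^2\sigma\ge1.0215-0.066\,\sigma>1.$$

If $r\le7/16$, take $t=-\sigma^2/4$ in the first term. We have $(\sigma^2/4)^r\ge5\sigma\,100^{-r}$. With $c(r)=4.75\cdot100^{-r}-0.25>0.38$, it follows that

$$k\,g_r(-\sigma)\ge(1-\theta\sigma)(1-\sigma/4)(1+5\sigma\,100^{-r})\ge(1-\theta\sigma)(1+c(r)\sigma).$$

Consequently

$$\Psi-1\ge\sigma\big[c(r)(1-\theta/5)-\theta+1.8\,r\theta^2\big].$$

The bracket decreases in $r$, because $c'(r)<-2.9$ on this range. At $r=7/16$ it is at least $0.38-1.076\,\theta+0.7875\,\theta^2$. This quadratic has negative discriminant and so is positive. Hence $\Psi>1$ for all $r>0$. □

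For example, every model with flow costs and common elasticity $-0.4$ has a unique equilibrium, as does every such model with common elasticity $-0.3$. This fails at the intermediate value $-1/3$. The guarantees also cannot always be combined: the elasticities $-1$ and $-0.4$ are each safe alone, but Theorem 8(b) gives a model that uses both and has two equilibria.

The European model of [4] has four producers and 24 market–period pairs. Absorb the discount factors into the $a_j$. Define $C_i(q_i)$ by minimizing discounted production, shipping, and investment cost over the unit allocations and investments that deliver $q_i$ within the reserve and capacity constraints. These costs satisfy the assumptions of Section 2. Every solution of the first-order system (16) of [4] yields a solution of (1).

The smallest absolute elasticity in their data is $0.61>e_*$. The only market without domestic production is Belgium/Luxembourg, where $|e|\ge1.07$. Theorem 8(a) and the remark after Corollary 10 therefore apply. Every solution of their first-order system is a Nash equilibrium, and all solutions have the same prices and the same deliveries by each producer.

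This holds for the limit problem and for every sample-path problem in both of their experiments, since averaging the Algerian reserve constraints preserves our assumptions on costs. In the oil price experiment, the $a_j^n$ are means of independent random variables that are bounded above and bounded away from zero. Then (8) gives $\mathrm E\|q^n-q(a)\|^2=O(1/n)$.

The passage to delivery variables matters here. Four production units in [4] have zero investment cost, so their investments can be increased without disturbing the first-order system. Its solutions are therefore not isolated, and that system as written is not coherently oriented.

## 5 Conclusion

For constant-elasticity Cournot models with positive domestic production, bounded capacities, and convex nondecreasing costs, $e_*=0.5513\ldots$ is the best lower bound on absolute elasticities that guarantees uniqueness. With flow costs and a common elasticity, Theorem 9 gives the exact condition. The corresponding set has at least four components; we have not proved that it has exactly four.

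Our counterexamples may use many producers and markets of very different sizes. For a fixed number of producers the set of safe elasticities may be larger, and determining it for plant costs remains open.

The form of the uncertainty is also a restriction. Averaging random coefficients $a_j$ preserves the demand law, but averaging over random domestic production does not. For instance, let $\gamma>1$ and $\rho(x)=x(1+x)^{-\gamma}$. Suppose that a monopolist faces $D=1$ or $D=L$, with probabilities proportional to $1$ and $L^{\gamma-1}$. Expected revenue is then proportional to $\rho(x)+\rho(x/L)$, which has two peaks for large $L$, so even Lemma 2 can fail. It would be useful to know how much randomness in domestic production the uniqueness theorems can tolerate.
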